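\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}

\title{Probabilistic Fair Clustering Beyond the Two Step Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In probabilistic fair clustering, each point of a metric space has a distribution over colors, and the expected share of each color in each cluster must lie between given bounds. Esmaeili, Brubach, Tsepenekas and Dickerson turn a color-blind $\alpha$-approximation into an $(\alpha+2)$-approximation with additive violation $2$ for two colors. For more colors they need large clusters and time exponential in $k$. We give a randomized polynomial-time algorithm with violation $2$ for any number of colors and any cluster sizes. Its ratio is $11/3+\epsilon$ for $k$-median and $44/3+\epsilon$ for the sum of squared distances. Both ratios improve on the known guarantees for general metrics even when colors are deterministic, and both are smaller than the $\alpha+2$ guarantee evaluated at the NP-hardness bound for $\alpha$. For two colors and for metric membership we obtain ratio $3.27$ for $k$-median.
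\end{abstract}

\section{Introduction}
When a clustering is used to make decisions about people, one often wants each demographic group to be suitably represented in each cluster. Beginning with \cite{CKLV}, this has been modeled by coloring the points and bounding the share of every color in every cluster. Group membership, however, is often predicted rather than observed. Esmaeili et al.~\cite{EBTD} therefore give each point a distribution over colors and impose the bounds in expectation.

Their algorithms use the two step method of \cite{Bera}: pick centers by a color-blind $\alpha$-approximation, then assign the points fairly. For two colors this gives ratio $\alpha+2$ and additive violation $2$. For more colors they assume that optimal clusters have size $n^{\Omega(1)}$, spend time $2^k\mathrm{poly}(n)$, and allow a violation proportional to the cluster size. They leave open whether the assumption can be removed.

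The guarantee $\alpha+2$ also has a limit. With specified candidate centers, and unless $\mathrm P=\mathrm{NP}$, no color-blind algorithm brings it below
\begin{equation}\label{barrier}
3+2/e>3.73\ \text{ for $k$-median},\qquad \big(2+\sqrt{1+8/e}\big)^2>15.88\ \text{ for $k$-means},
\end{equation}
where $k$-means is measured by the sum of squared distances \cite{JMS}. We remove the assumption and go below both numbers.

\medskip\noindent\textbf{Outline \& Contributions.}
After reviewing earlier work (\S\ref{sec:rw}) and the model (\S\ref{sec:pre}), we treat two colors and metric membership (\S\ref{sec:two}), where a sharper analysis lowers the $k$-median ratio to $3.27$. Our main result, Theorem~\ref{main} (\S\ref{sec:multi}), covers any number of colors in polynomial time. It has violation $2$ and ratios $11/3+\epsilon\approx3.67$ for $k$-median and $44/3+\epsilon\approx14.67$ for $k$-means. Its last step also removes the large cluster assumption for $k$-center, at ratio $\alpha+2$. Three proofs are deferred to Appendix~\ref{app}.

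\section{Related Work}\label{sec:rw}
For color-blind $k$-median, ratio $2+\epsilon$ was obtained in \cite{CGLSS}, and a recent preprint \cite{OAI} reaches $1+2/e+\epsilon$. Byrka et al.~\cite{BGH} introduced an iterative randomized rounding that gives $2+\epsilon$ for $k$-median and $5+\epsilon$ for metric $k$-means; the latter was improved in \cite{Spectral}.

For deterministic colors with general lower and upper bounds, the best polynomial-time ratio we know of for these objectives in general metrics is $\alpha+2$ with constant additive violation \cite{Bera}; see also \cite{Bercea}. Better ratios are known in time exponential in $k$ \cite{BFS}. They are also known for Euclidean $k$-means, where the centroid identity is available \cite{SMD,CMSD}, and we do not improve on those. Duppala et al.~\cite{DLDE} study a different, worst-case model of uncertain membership.

We borrow several ideas. Merging the fractional clusters of a fair LP solution appears in \cite{Bercea,SMD}. Our procedure for opening centers is a small modification of that of \cite{BGH}, and our potential extends theirs. A gain from cheaper surviving centers, similar to the term $(c_e-\pi_{e'})_+$ below, is used in \cite{OAI}. Lemma~\ref{replace} adapts an argument of Li and Svensson \cite{LS}, and instances that are sensitive to $k$ are also treated separately in \cite{CGLSS}. The final rounding is an iterated relaxation in the style of \cite{BF,Bera}. The main new ingredient is the analysis of a whole fractional cluster in Lemmas~\ref{price} and~\ref{costlemma}.

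\section{Preliminaries and Problem Definition}\label{sec:pre}
We have $n$ points $\C$ and candidate centers $\F$ in a metric space with distance $d$. The model of \cite{EBTD} is the case $\F=\C$. A clustering consists of a set $S\subseteq\F$ with $|S|\le k$ and a map $\phi:\C\to S$. Its cost is $\sum_j d(j,\phi(j))^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. All input numbers are rational. We write $(t)_+=\max(t,0)$.

\subsection{Probabilistic Fair Clustering}
Point $j$ has color $h\in\Hc$ with probability $p_j^h$, where $\sum_hp_j^h=1$. Given bounds $0\le l_h\le u_h\le1$, a clustering is \emph{$\gamma$-violating} if every cluster $C$ satisfies
\[
l_h|C|-\gamma\le\sum_{j\in C}p_j^h\le u_h|C|+\gamma\qquad\text{for all }h\in\Hc .
\]
Let $\OPT$ be the least cost of a $0$-violating clustering. We assume that one exists.

\subsection{Metric Membership Fair Clustering}
Here point $j$ has a value $r_j\in[0,R]$, and the average value in each cluster must lie in a given interval. Setting $p_j^1=r_j/R$ gives a two color instance. Violation $\gamma$ in that instance means violation $\gamma R$ in the total value of a cluster.

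\subsection{Fractional Solutions}
A vector $v\in\mathbb R_{\ge0}^{\C}$ is \emph{balanced} if $l_h\sum_jv_j\le\sum_jp_j^hv_j\le u_h\sum_jv_j$ for all $h$. A \emph{fair fractional assignment} to $S$ is a nonnegative matrix $(x_{ij})_{i\in S,j\in\C}$ with balanced rows and $\sum_ix_{ij}=1$ for all $j$. Its cost is $\cost(x)=\sum x_{ij}d(i,j)^z$. The least such cost, $\val(S)$, is the value of a linear program. Put $\opt=\min_{|S|\le k}\val(S)$, so that $\opt\le\OPT$. A \emph{fractional solution} is a fair fractional assignment $x$ to $\F$ together with $y\in[0,1]^{\F}$ such that $x_{ij}\le y_i$.

Balanced vectors form a convex cone, so moving a row, or a fraction of a row, to another center preserves fairness. If we move the row of each optimal center $o$ to its nearest center in a set $T$, a point $j$ in that row travels at most $2d(j,o)+d(j,T)$. Minkowski's inequality gives the two step bound of \cite{Bera,EBTD}:
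\begin{equation}\label{twostep}
\val(T)^{1/z}\le2\opt^{1/z}+\Big(\sum_jd(j,T)^z\Big)^{1/z}.
\end{equation}

\section{Approximation Algorithms and Theoretical Guarantees}

\subsection{The Two Color and Metric Membership Case}\label{sec:two}
With two colors, a balanced vector splits into balanced pieces with at most two points each. This allows a better bound than \eqref{twostep}.

\begin{theorem}\label{two}
Given an $\alpha$-approximation for color-blind $k$-median, two color probabilistic fair $k$-median has a polynomial-time algorithm with violation $1$ and ratio
\[
\tfrac12\big(\alpha+1+\sqrt{\alpha^2+6\alpha+1}\big)<\alpha+2 .
\]
The same holds for metric membership with violation $R$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}
The deterministic $(1+2/e+\epsilon)$-approximation of \cite{OAI} makes this ratio less than $3.27$. None of our other results depends on \cite{OAI}.

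\subsection{The Multiple Color Case Without a Large Cluster Assumption}\label{sec:multi}

\begin{theorem}\label{main}
For every fixed $\epsilon>0$ there is a randomized algorithm for probabilistic fair clustering whose expected running time is polynomial in the input size, with $k$ and $\Hc$ part of the input. It always returns a $2$-violating clustering with at most $k$ centers. The expected cost is at most $(11/3+\epsilon)\OPT$ for $k$-median and at most $(44/3+\epsilon)\OPT$ for $k$-means.
\end{theorem}

The algorithm computes a fractional solution, rounds its centers, and then rounds a fair fractional assignment to those centers. Constants in $O(\cdot)$ are absolute.

\subsubsection{Step 1, A Fractional Solution with Spare Budget}
The number of centers opened in Step 2 is random. We therefore leave spare budget in proportion to how fractional the solution is.

\begin{lemma}\label{spare}
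Fix constants $\delta\in(0,1/8]$ and $N_0\ge1$. In polynomial time we can find either
\begin{enumerate}
\item[(a)] a set $S$ with $|S|\le k$ and $\val(S)\le(1+O(\delta))\opt$, or
\item[(b)] an integer $N>N_0$ and a fractional solution $(x,y)$ with
\[
\cost(x)\le(1+O(\delta))\opt,\qquad\sum_iy_i\le k-\tfrac12\delta^3N,\qquad\sum_iy_i(1-y_i)\le4N .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:spare}.
\end{proof}

\subsubsection{Step 2, Opening the Centers}
Algorithm~\ref{alg} maintains a vector $Y$. Center $i$ is \emph{open} if $Y_i=1$, \emph{closed} if $Y_i=0$, and \emph{fractional} otherwise. A fractional center has $Y_i=y_i$. We always have $\sum_iY_i\ge1$, since this holds for $y$ and each iteration leaves a center open. With all $\nu_s=1$ this is the procedure of \cite{BGH}. The factors $\nu_s$ limit the expected mass closed in one iteration.

\begin{algorithm}[ht]
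\caption{Opening centers from a fractional solution $(x,y)$, with parameter $J\ge1$}\label{alg}
\begin{algorithmic}
\STATE $Y\leftarrow y$
\WHILE{some center is fractional}
\STATE For each fractional $i$, let $B_i\le Y$ be the unit of $Y$-mass nearest to $i$, with $B_i(i)=Y_i$.
\STATE For each $s$ with $Y_s>0$, let $m_s=\sum_{\text{fractional }i\ne s}Y_iB_i(s)/Y_s$ and $\nu_s=\max(1,m_s/J)$.
\STATE Pick $s$ with probability $\nu_sY_s/Z$, where $Z=\sum_s\nu_sY_s$.
\STATE Close each fractional $i\neq s$ independently with probability $B_i(s)/(\nu_sY_s)$. Then open $s$.
\ENDWHILE
\STATE Return the set $S$ of open centers.
\end{algorithmic}
\end{algorithm}

In one iteration, for $Y_s>0$ and fractional $i\ne s$,
\begin{equation}\label{rates}
\Pr[s\text{ is picked}]\ge Y_s/Z,\qquad\Pr[s\text{ is picked and closes }i]=B_i(s)/Z .
\end{equation}

\begin{lemma}\label{count}
Algorithm~\ref{alg} takes at most $2|\F|^2$ iterations in expectation. With $V_0=\sum_iy_i(1-y_i)$, every $\tau>0$ satisfies
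\[
\Pr\Big[|S|>\sum_iy_i+\tau\Big]\le\frac{2V_0}{J\tau}+\frac{4(J+3)V_0}{\tau^2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

To bound $\val(S)$, we move each row of $x$, whole, to its best center in $S$. If the points of a row use the same fractional centers, the triangle inequality behind \eqref{twostep} has slack. If they use different ones, the row has more chances that a nearby center opens. The following notation measures both effects.

Fix a center $o$ with $n_o=\sum_jx_{oj}>0$. Put
\[
\mu_j=x_{oj}/n_o,\qquad a_j=d(o,j),\qquad c(s)=\sum_j\mu_jd(s,j)^z ,
\]
so that serving row $o$ from $s$ costs $n_oc(s)$. An \emph{edge} is a pair $e=(i,j)$ with $w_e:=\mu_jx_{ij}>0$. Write $x_e=x_{ij}$, $b_e=d(i,j)$ and $c_e=c(i)$. The weights $w_e$ sum to $1$, and $\E_e$ is the average with these weights. Edges with the same point $j$ are \emph{siblings}; this includes an edge and itself. We write $\E_{e'|e}$ for the average over siblings $e'$ of $e$ with weights $x_{e'}$.

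Discard the centers with $y_i=0$, and define numbers in $[0,1]$ by
\[
\xi_{ij}=x_{ij}/y_i,\qquad K_i=\sum_j\mu_j\xi_{ij},\qquad\bar K_j=\sum_ix_{ij}K_i .
\]
For edges $e=(i,j)$ and $e'=(i',j')$ let
\[
\omega(e,e')=(1-\xi_{ij'})(1-\xi_{i'j}),\qquad q_e=1-\sum_{e'}w_{e'}\,\omega(e,e').
\]
Thus $\omega$ is symmetric, and $q_e\in[0,1]$ measures the overlap of $e$ with the rest of the row. The edges at $i'$ have total weight $y_{i'}K_{i'}$, so
\begin{equation}\label{overlap}
\sum_{e'}w_{e'}\xi_{i'j}=\bar K_j,\qquad\text{and hence}\qquad q_e\le K_i+\bar K_j .
\end{equation}
Finally, let $g_e=2b_e$ if $z=1$, and $g_e=c_e+8b_e^2$ if $z=2$.

\begin{lemma}\label{price}
Let $\pi_e=c_e+\ell_e$, where $0\le\ell_e\le g_e/2$. Suppose that every edge $e$ satisfies
\begin{equation}\label{cond}
(2-q_e)\,\ell_e\ \ge\ \E_{e'|e}\big(g_e-\ell_e-(c_e-\pi_{e'})_+\big)_+ .
\end{equation}
Then the output of Algorithm~\ref{alg} satisfies $\E\min_{s\in S}c(s)\le\E_e\pi_e$.
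\end{lemma}

\begin{proof}
Let $\beta$ be the least value of $c$ on the currently open centers, or $\max_sc(s)$ if none is open. Call $e=(i,j)$ \emph{active} if $i$ is not closed and $\pi_e<\beta$. The center of an active edge is fractional, because $c_e\le\pi_e<\beta$. Put $\psi_e=\pi_e$ for active edges and $\psi_e=\beta$ for the others, and let $\Psi=\E_e\psi_e$. Initially $\Psi\le\E_e\pi_e$, and at the end $\Psi=\min_{s\in S}c(s)$. Since $\Psi$ is bounded and the algorithm stops almost surely, it suffices to show that no iteration increases $\Psi$ in expectation.

Let $A$ be the set of active edges, $A_j$ those at point $j$, and $W_j=\sum_{e\in A_j}x_e\le1$. When $s$ is picked, $\psi_e$ decreases by $(\psi_e-c(s))_+$. If $e$ is active and its center gets closed, $\psi_e$ also increases by $(\min(\beta,c(s))-\pi_e)_+$. By \eqref{rates}, the expected change of $\Psi$ is at most $(\mathrm{Loss}-\mathrm{Gain})/Z$, where
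\[
\mathrm{Loss}=\sum_{e=(i,j)\in A}w_e\sum_sB_i(s)\big(\min(\beta,c(s))-\pi_e\big)_+,\qquad
\mathrm{Gain}=\sum_ew_e\sum_sY_s\big(\psi_e-c(s)\big)_+ .
\]
We will use repeatedly that $w_ex_{e'}=w_{e'}x_e$ for siblings $e,e'$.

\emph{The loss.} For siblings $e=(i,j)$ and $e'=(i',j)$, let $\Gamma(e,e')=b_e+b_{e'}$ if $z=1$, and $\Gamma(e,e')=c_e+4b_e^2+4b_{e'}^2$ if $z=2$. Then
\[
\Gamma(e,e')\ge g_e/2\ge\ell_e,\qquad\Gamma(e,e')+\Gamma(e',e)=g_e+g_{e'} .
\]
Moreover, $d(i,s)\le d(i,i')$ implies $c(s)\le c_e+\Gamma(e,e')$. This follows from $d(i,i')\le b_e+b_{e'}$ and $c(s)\le2^{z-1}(c(i)+d(i,s)^z)$.

Fix $e=(i,j)\in A$. The masses $x_{e'}$ for $e'\in A_j$ are dominated by $Y$ and sum to $W_j$. As $B_i$ is the nearest unit of $Y$, we can match these masses to a $W_j$ part of $B_i$, in order of distance from $i$, so that $d(i,s)\le d(i,i')$ whenever $s$ is matched to $(i',j)$. Matched mass contributes at most $\Gamma(e,e')-\ell_e$ per unit, and the rest at most $\beta-\pi_e$. Summing over $e$ and symmetrizing $\Gamma$ gives
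\begin{equation}\label{loss}
\mathrm{Loss}\le\sum_{e\in A}w_e\big[W_j(g_e-\ell_e)+(1-W_j)(\beta-\pi_e)\big].
\end{equation}

\emph{The gain.} For any edge $e=(i,j)$ and any fractional center $i'$,
\[
x_{i'j}+\sum_{e'\text{ at }i'}w_{e'}\omega(e,e')\le y_{i'}\xi_{i'j}+y_{i'}K_{i'}(1-\xi_{i'j})\le Y_{i'} .
\]
Therefore $\mathrm{Gain}\ge G_1+G_2$, where
\[
G_1=\sum_ew_e\sum_{e'\in A_j}x_{e'}(\psi_e-c_{e'})_+,\qquad
G_2=\sum_e\sum_{e'\in A}w_ew_{e'}\omega(e,e')(\psi_e-c_{e'}).
\]
Exchange the names of $e$ and $e'$ in both sums, so that $e$ is active. In $G_1$, an inactive sibling $e'$ contributes $\beta-c_e$, and an active one contributes $\pi_{e'}-c_e+(c_e-\pi_{e'})_+$. In the sum over active pairs, symmetry lets us replace the first $\pi_{e'}$ by $\pi_e$. Thus
\begin{equation}\label{g1}
G_1=\sum_{e\in A}w_e\Big[W_j\ell_e+\sum_{e'\in A_j}x_{e'}(c_e-\pi_{e'})_++(1-W_j)(\beta-c_e)\Big].
\end{equation}
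In $G_2$ the same replacement is valid for active pairs, and an inactive $e'$ has $\psi_{e'}=\beta>\pi_e$. Hence
\begin{equation}\label{g2}
G_2\ge\sum_{e\in A}w_e(1-q_e)\ell_e .
\end{equation}
Combining \eqref{loss}--\eqref{g2} cancels $\beta$ and leaves
\[
\mathrm{Loss}-\mathrm{Gain}\le\sum_{e\in A}w_e\Big[\sum_{e'\in A_j}x_{e'}\big(g_e-\ell_e-(c_e-\pi_{e'})_+\big)-(2-q_e)\ell_e\Big].
\]
Each bracket is at most $0$ by \eqref{cond}.
\end{proof}

\begin{lemma}\label{costlemma}
For every fractional solution $(x,y)$, the output of Algorithm~\ref{alg} satisfies $\E\val(S)\le\frac{11}3\cost(x)$ if $z=1$, and $\E\val(S)\le\frac{44}3\cost(x)$ if $z=2$.
\end{lemma}

\begin{proof}
We choose $\ell$ for each row $o$ so that Lemma~\ref{price} applies. Then $\E\val(S)\le\sum_on_o\E_e\pi_e$. We use two facts. First, the weight
\begin{equation}\label{sym}
w_{(i,j)}\,\mu_{j'}\xi_{ij'}=y_i\,\mu_j\xi_{ij}\,\mu_{j'}\xi_{ij'}
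\end{equation}
is symmetric in $j$ and $j'$. Second, for every function $f$,
\begin{equation}\label{rows}
\sum_on_o\E_ef(a_j,b_e)=\sum_j\sum_{i',i}x_{i'j}x_{ij}\,f\big(d(i',j),d(i,j)\big)=\sum_on_o\E_e\E_{e'|e}f(b_{e'},b_e).
\end{equation}
In particular, $\sum_on_o\E_ea_j^z=\sum_on_o\E_eb_e^z=\cost(x)$.

\medskip\emph{The case $z=1$.} Let
\[
\sigma(e,e')=(c_e-c_{e'}-b_{e'})_+,\qquad\sigma_e=\E_{e'|e}\,\sigma(e,e'),\qquad\ell_e=\frac{2b_e-\sigma_e}{3-q_e}.
\]
Siblings satisfy $c_e-c_{e'}\le b_e+b_{e'}$, so $\sigma(e,e')\le b_e$ and $0\le\ell_e\le b_e$. It follows that $(c_e-\pi_{e'})_+\ge\sigma(e,e')$ and $2b_e-\ell_e-\sigma(e,e')\ge0$. The right side of \eqref{cond} is therefore at most $2b_e-\ell_e-\sigma_e=(2-q_e)\ell_e$, as required.

Put $r=\E_ea_j$, and define the slack
\[
\zeta_e=r+a_j+b_e-c_e=\sum_{j'}\mu_{j'}\big(a_{j'}+a_j+d(i,j)-d(i,j')\big).
\]
Every summand is nonnegative, so multiplying it by $\xi_{ij'}$ cannot increase it. After we do so and average over $e$, the two distances cancel by \eqref{sym}. With \eqref{overlap} this gives
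\begin{equation}\label{slack}
\E_e\zeta_e\ge2\E_e[K_ia_j]=\E_e[(K_i+\bar K_j)a_j]\ge\E_e[q_ea_j].
\end{equation}
Since $\zeta_{e'}\ge0$, we have $\sigma(e,e')\ge(b_e-2b_{e'})_+-\zeta_e$. Since $\frac13\le\frac1{3-q}\le\frac13+\frac q6$ on $[0,1]$, we have $\ell_e\le\frac13(2b_e+q_eb_e-\sigma_e)$. Therefore
\begin{align*}
\E_e\pi_e&\le2r+\tfrac53\E_eb_e+\tfrac13\E_e[q_eb_e-2\zeta_e]-\tfrac13\E_e\E_{e'|e}(b_e-2b_{e'})_+\\
&\le2r+\tfrac53\E_eb_e+\tfrac13\E_e(b_e-2a_j)_+-\tfrac13\E_e\E_{e'|e}(b_e-2b_{e'})_+ ,
\end{align*}
where the second line uses \eqref{slack}. Multiply by $n_o$ and sum over $o$. The last two terms cancel by \eqref{rows}, leaving $\frac{11}3\cost(x)$.

\medskip\emph{The case $z=2$.} Let $\ell_e=g_e/(3-q_e)$. Then $\ell_e\le g_e/2$ and $g_e-\ell_e=(2-q_e)\ell_e$, so \eqref{cond} holds. For an edge $e=(i,j)$, put $K=K_i>0$ and $L=\min(\bar K_j,1-K)<1$. By \eqref{overlap}, $q_e\le K+L\le1$. Hence
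\[
\pi_e\le\lambda c_e+\frac{8b_e^2}{3-K-L},\qquad\text{where }\lambda=\frac{4-K-L}{3-K-L}\le\frac32 .
\]
We need two inequalities on the triangle $K,L\ge0$, $K+L\le1$:
\begin{align}
\frac1{2(1+L)}+\frac{3-K+2L}{12}+\frac1{4-K-L}&\le1,\label{i1}\\
\frac{3K}2+\frac8{3-K-L}+\frac{12(1-K)}{3-K+2L}&\le\frac{20}3.\label{i2}
\end{align}
The left side of \eqref{i1} is convex and equals $1$ at the three vertices. The left side of \eqref{i2} is convex in $L$. At $L=0$ it equals $\frac{20}3+\frac{3K}2-\frac{16K}{3(3-K)}\le\frac{20}3$. At $L=1-K$ it equals $\frac{21}2-\frac v2-\frac8v\le\frac{13}2$, where $v=5-3K$. This proves both.

Set $\kappa=4(1+L)/(1-L)$ and $\eta=12/(3-K+2L)$. Inequality \eqref{i1} says that $\frac14+\frac1\kappa+\frac1\eta\le\frac1\lambda$. By the triangle inequality and Cauchy--Schwarz,
\[
\lambda\,d(i,j')^2\le\lambda(a_{j'}+a_j+b_e)^2\le4a_{j'}^2+\kappa a_j^2+\eta b_e^2 .
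\]
Applying this to a $1-\xi_{ij'}$ fraction of each point $j'$ gives
\[
\lambda c_e\le\frac32\sum_{j'}\mu_{j'}\xi_{ij'}d(i,j')^2+4\sum_{j'}\mu_{j'}(1-\xi_{ij'})a_{j'}^2+(1-K)\kappa a_j^2+(1-K)\eta b_e^2 .
\]
Now average over $e$. By \eqref{sym}, the first term becomes $\frac32\E_e[K_ib_e^2]$. By \eqref{overlap}, the second becomes $4\E_e[(1-\bar K_j)a_j^2]$. The third becomes at most $4\E_e[(1+\bar K_j)a_j^2]$. Indeed, for fixed $j$ it vanishes if $\bar K_j=1$; otherwise $\kappa\le4(1+\bar K_j)/(1-\bar K_j)$, and $1-K_i$ averages to $1-\bar K_j$. Collecting the multiples of $b_e^2$ with \eqref{i2}, we obtain
\[
\E_e\pi_e\le8\,\E_ea_j^2+\tfrac{20}3\,\E_eb_e^2 .
\]
Multiplying by $n_o$ and summing over $o$ gives $\frac{44}3\cost(x)$.
\end{proof}

\subsubsection{Step 3, Rounding the Fair Assignment}
The flow rounding of \cite{EBTD} sorts the points by a single probability. The next rounding needs no order. It uses only that each point's probabilities sum to $1$.

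\begin{theorem}\label{round}
For any number of colors, a fair fractional assignment $x$ can be rounded in deterministic polynomial time to a $2$-violating integral assignment $X$ with $\cost(X)\le\cost(x)$, whose support lies in that of $x$.
\end{theorem}

\begin{proof}
Discard the zero rows, and let $\bar p_i^h=\sum_jp_j^hx_{ij}/\sum_jx_{ij}\in[l_h,u_h]$. Define the linear forms $F_{ih}(X)=\sum_j(p_j^h-\bar p_i^h)X_{ij}$, which vanish at $x$. It suffices to achieve $|F_{ih}(X)|\le2$.

We maintain a fractional assignment $\hat x$, initially $x$, and a set of \emph{held} pairs $(i,h)$, initially all pairs. Let $G_i=\{j:0<\hat x_{ij}<1\}$ and $t_i=\sum_{j\in G_i}\hat x_{ij}$, and put
\[
U_{ih}=\sum_{j\in G_i}p_j^h(1-\hat x_{ij})+\bar p_i^h(t_i-\lfloor t_i\rfloor),\qquad
D_{ih}=\sum_{j\in G_i}p_j^h\hat x_{ij}+\bar p_i^h(\lceil t_i\rceil-t_i).
\]
While $\hat x$ is not integral, repeat the following. First release every held pair with $U_{ih}\le2$ and $D_{ih}\le2$. Then replace $\hat x$ by a cheapest vertex of the polytope of fractional assignments that
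\begin{itemize}
\item agree with $\hat x$ on its integral entries,
\item have each row sum between the floor and the ceiling of that row sum in $\hat x$, and
\item satisfy $F_{ih}=0$ for every held pair.
\end{itemize}
This polytope contains $\hat x$, so the cost never increases. We have $F_{ih}=0$ when $(i,h)$ is released. From then on, the first two conditions keep $F_{ih}$ in the interval $[-D_{ih},U_{ih}]\subseteq[-2,2]$ computed at the release.

It remains to show that each round makes a new entry or a new row sum integral. Suppose a round does neither. Then the $M=\sum_i|G_i|$ fractional entries of the new vertex are determined by three kinds of equations: column sums, integral row sums, and held pairs. At most $M/2$ columns are involved, since a column with one fractional entry has another.

Consider a row with $G_i\ne\emptyset$. The sums $\sum_hU_{ih}=|G_i|-\lfloor t_i\rfloor$ and $\sum_hD_{ih}=\lceil t_i\rceil$ are positive integers. The number of pairs still held in this row is thus at most
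\[
\frac{|G_i|-\lfloor t_i\rfloor-1}2+\frac{\lceil t_i\rceil-1}2 .
\]
If $t_i$ is an integer, the row contributes at most $|G_i|/2$ equations, counting its row sum. Otherwise it contributes at most $(|G_i|-1)/2$. So there are at most $M$ equations, and there can be $M$ only if every $t_i$ is an integer. In that case the row sums and column sums are linearly dependent. The rank is less than $M$ either way, a contradiction.
\end{proof}

The argument for \eqref{twostep} also applies to $k$-center, and Theorem~\ref{round} does not enlarge the support. Hence $k$-center has ratio $\alpha+2$ and violation $2$ in polynomial time, for any number of colors and any cluster sizes.

\begin{proof}[Proof of Theorem~\ref{main}]
Take a rational $\delta$ small in terms of $\epsilon$, and set $J=16/\delta^4$ and $N_0=64(J+3)/\delta^7$. Apply Lemma~\ref{spare}. In case (a) we already have the centers $S$. In case (b), Lemma~\ref{count} with $\tau=\delta^3N/2$ shows that Algorithm~\ref{alg} satisfies
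\[
\Pr[|S|>k]\le\frac{16}{J\delta^3}+\frac{64(J+3)}{\delta^6N}\le2\delta .
\]
Rerun it until $|S|\le k$. Since $\val$ is nonnegative, Lemma~\ref{costlemma} gives
\[
\E\big[\val(S)\bigm||S|\le k\big]\le\frac{\rho\cost(x)}{1-2\delta}\le(\rho+\epsilon)\OPT,
\]
where $\rho=11/3$ for $z=1$ and $\rho=44/3$ for $z=2$. In either case, compute a cheapest fair fractional assignment to $S$ and apply Theorem~\ref{round}.
\end{proof}

\section{Conclusions \& Future Research}
Probabilistic fair clustering with many colors needs neither large clusters nor time exponential in $k$. Choosing the centers from the fair LP also gives ratios below \eqref{barrier}. We do not claim that $11/3$, $44/3$ or the violation $2$ is optimal. Determining the best constants, and derandomizing Step 2, remain open.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Theorem~\ref{two}}\label{app:two}
Let $T$ be the color-blind solution and $\rho_j=d(j,T)$, so that $\sum_j\rho_j\le\alpha\opt$.

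\emph{Cost.} Take a row of an assignment attaining $\opt$, and let $\bar p$ be its mean probability of color $1$. Split it into pieces of mean $\bar p$, each supported on at most two points. To do so, repeatedly combine a point above $\bar p$ with one below it until one of them is used up; points with probability exactly $\bar p$ form pieces of their own. Every piece is balanced.

A one-point piece goes to its nearest center in $T$. Normalize a two-point piece to have weight $1-v$ on $j$ and weight $v\in(0,1/2]$ on $j'$, and let $D=d(j,j')$. Its cost in the optimum is at least $vD$. It costs at most $\rho_j+vD$ at the center of $T$ nearest to $j$, and at most $\rho_{j'}+(1-v)D$ at the one nearest to $j'$. Fix $\delta\ge0$. Send the fraction $\theta=\min(1,(1+\delta)(1-v))$ of the piece to the first center and the rest to the second. Since $1-\theta\le v$, this costs at most
\[
(1+\delta)\big((1-v)\rho_j+v\rho_{j'}\big)+vD\Big[\theta+(1-\theta)\frac{1-v}v\Big].
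\]
If $\theta<1$, the bracket equals
\[
2+3\delta-2(1+\delta)v-\delta/v\ \le\ G:=2+3\delta-2\sqrt{2\delta(1+\delta)} .
\]
If $\theta=1$, the bracket equals $1$, and $1\le G$ because $(1+3\delta)^2-8\delta(1+\delta)=(1-\delta)^2$. Summing over the pieces gives $\val(T)\le((1+\delta)\alpha+G)\opt$. With $1+2\delta=\cosh t$, this factor is
\[
\tfrac12\big(\alpha+1+(\alpha+3)\cosh t-2\sqrt2\sinh t\big).
\]
Its minimum over $t\ge0$ is $\frac12\big(\alpha+1+\sqrt{(\alpha+3)^2-8}\big)$, the claimed ratio.

\emph{Violation.} We apply the slot rounding of \cite{ST,EBTD} to centered values. Let $x$ attain $\val(T)$. In a nonzero row $i$ with mean $\bar p_i$, give point $j$ the value $p_j^1-\bar p_i$ and the mass $x_{ij}$. Add a dummy of value $0$ that rounds the total mass up to an integer. Sort by value and cut the mass into unit slots.

This gives a fractional matching of points to slots that saturates every point and every slot not meeting a dummy. By integrality of the bipartite matching polytope, there is an integral matching on the same support with the same property and no greater cost, and we can find it in polynomial time. The new value of a slot, which is $0$ if it is empty, and its fractional value both lie in that slot's range of values. The lengths of these ranges sum to at most $1$ in each row. So the new cluster $C_i$ satisfies $|\sum_{j\in C_i}(p_j^1-\bar p_i)|\le1$. The corresponding sum for color $2$ is the negative of this one, so the violation is at most $1$. \qed

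\subsection{Proof of Lemma~\ref{spare}}\label{app:spare}
We may assume that the candidate centers are at distinct locations and that $2\le k\le|\F|$; the other values of $k$ are solved by direct enumeration. Local search gives a deterministic polynomial-time constant-factor approximation for color-blind $k$-median and $k$-means \cite{GT}. Pad its output to a set $T$ of exactly $k$ centers. By \eqref{twostep}, $\Lambda:=\val(T)$ satisfies $\opt\le\Lambda=O(\opt)$. Let $x^T$ attain $\Lambda$, and let $n_t$ be its row sums.

For $t\in T$, let $\Delta_t=d(t,T\setminus\{t\})$. The open balls of radius $\Delta_t/2$ about the centers $t$ are disjoint. So are the sets $P_t=\{j\in\C:d(j,t)\le\Delta_t/4\}$. Among the candidates within distance $\delta\Delta_t$ of $t$, let $f_t$ minimize $\sum_{j\in P_t}d(j,f_t)^z$. Put $T'=\{f_t:t\in T\}$, a set of size $k$.

Call $t$ \emph{good} for a set $O\subseteq\F$ if exactly one $o\in O$ has $d(o,t)<\Delta_t/2$, and this $o$ has $d(o,t)\le\delta\Delta_t$.

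\begin{lemma}\label{replace}
Let $x$ be a fractional assignment to $O$. For every good $t$, move the row of its center $o$ to $f_t$. This increases the cost by at most $O(\delta)\cost(x)$.
\end{lemma}
\begin{proof}
Fix a good $t$, and let $D_j=d(j,f_t)^z-d(j,o)^z$. The choice of $f_t$ gives $\sum_{j\in P_t}D_j\le0$. The increase due to $t$ is therefore
\[
\sum_jx_{oj}D_j\le\sum_{j\notin P_t}x_{oj}|D_j|+\sum_{j\in P_t}(1-x_{oj})|D_j| .
\]
Note that $d(o,f_t)\le2\delta\Delta_t$. For $j\notin P_t$ we have $d(j,o)\ge\Delta_t/8$, so $|D_j|=O(\delta)\,d(j,o)^z$. For $j\in P_t$ we have $|D_j|=O(\delta)\Delta_t^z$, while $j$ pays at least $(1-x_{oj})(\Delta_t/4)^z$ in $x$. The increase is thus $O(\delta)$ times the cost of row $o$ and of the points in $P_t$. Different $t$ have different rows and disjoint sets $P_t$, so summing over $t$ proves the lemma.
\end{proof}

Choose greedily a largest set $Q\subseteq T$ with $\sum_{t\in Q}n_t\Delta_t^z\le4\Lambda/\delta^2$, and let $N=|Q|$. Let $O$ attain $\opt$. Then
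\[
\sum_tn_t\,d(t,O)^z\le2\sum_{t,j}x^T_{tj}\big(d(t,j)^z+d(j,O)^z\big)\le4\Lambda ,
\]
so at most $N$ centers $t$ have $d(t,O)>\delta\Delta_t$. Every other $t$ has a center of $O$ in its ball, and has at least two if it is not good. As $|O|\le k=|T|$, at most $N$ of these are not good. Hence at least $k-2N$ centers are good. By Lemma~\ref{replace}, there is a set $O'$ with
\[
|O'|\le k,\qquad|O'\cap T'|\ge k-2N,\qquad\val(O')\le(1+O(\delta))\opt .
\]
If $N\le N_0$, only $|\F|^{O(N_0)}$ sets satisfy the first two conditions. Trying them all gives (a).

Suppose $N>N_0$. Compute a cheapest fractional solution $(x,y)$ subject to the linear constraints
\begin{equation}\label{extra}
\sum_{i\in\F}y_i\le k-\tfrac12\delta^3N,\qquad\sum_{i\in T'}y_i\ge k-2N .
\end{equation}
These imply $\sum_iy_i(1-y_i)\le\sum_{i\in T'}(1-y_i)+\sum_{i\notin T'}y_i\le4N$. It remains to exhibit a cheap solution satisfying \eqref{extra}.

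Move each row $t$ of $x^T$ to $f_t$. Every $t$ is good for $T$, so the resulting assignment costs $O(\Lambda)$ by Lemma~\ref{replace}. Then, simultaneously for all $t\in Q$, move half of that row on to $f_{t'}$, where $t'$ is nearest to $t$ in $T\setminus\{t\}$. Since $\Delta_{t'}\le\Delta_t$, we have $d(f_t,f_{t'})\le2\Delta_t$. The result $x''$ is fair and costs
\[
O\Big(\Lambda+\sum_{t\in Q}n_t\Delta_t^z\Big)=O(\opt/\delta^2).
\]
For $t\in Q$, the center $f_t$ receives at most half of each row of $x^T$, and hence at most half of each point. So $(x'',y'')$ is a fractional solution, where $y''$ is $1/2$ on $\{f_t:t\in Q\}$, is $1$ on the rest of $T'$, and is $0$ elsewhere. Its total mass is $k-N/2$, all of it on $T'$.

Give weight $\delta^3$ to $(x'',y'')$, and weight $1-\delta^3$ to the solution that opens $O'$ and attains $\val(O')$. This convex combination satisfies \eqref{extra} and costs at most $(1+O(\delta))\opt$, which proves (b). \qed

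\subsection{Proof of Lemma~\ref{count}}\label{app:count}
Consider one iteration, and let $V=\sum_iY_i(1-Y_i)$. Since $\sum_{s\ne i}B_i(s)=1-Y_i$, we have $\sum_sY_sm_s=V$. Since $1\le\nu_s\le1+m_s/J$, it follows that
\[
V\le\sum_s\nu_sY_s(1-Y_s)\le V+V/J,\qquad Z\le|\F|+V/J\le2|\F| .
\]
A fractional center $i$ is opened or closed with probability $(\nu_iY_i+1-Y_i)/Z\ge1/Z$. This bounds the expected number of iterations by $2|\F|^2$. It also shows that $V$ falls by at least $V/Z$ in expectation, so
\begin{equation}\label{total}
\E\sum_{\text{iterations}}V/Z\le V_0 .
\end{equation}

If $s$ is picked, $\sum_iY_i$ changes by $D=(1-Y_s)-M$, where $M$ is the mass closed. Given $s$, the variable $M$ is a sum of independent terms in $[0,1]$ with total mean $m_s/\nu_s\le J$. Thus $\E[M^2\mid s]\le(J+1)m_s/\nu_s$. Using $D^2\le(1-Y_s)+M^2$ and averaging over $s$, we get
\[
0\le\E D\le\frac V{JZ},\qquad\E D^2\le\frac{(J+3)V}Z ,
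\]
conditionally on the past.

Write $|S|-\sum_iy_i$ as the sum of these conditional means plus a martingale. By \eqref{total}, the first part is nonnegative with expectation at most $V_0/J$, and the martingale has second moment at most $(J+3)V_0$. Markov's and Chebyshev's inequalities, each at threshold $\tau/2$, give the stated bound. \qed

\end{document}
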